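\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Welfare Maximization with an Optimal Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allocating $m$ items efficiently among bidders with private valuations requires several rounds of communication. For fractionally subadditive (XOS) bidders and messages of polynomial length, Dobzinski, Nisan and Oren gave an $r$-round protocol with approximation ratio $\tilde O(r\,m^{1/(r+1)})$, and Assadi proved a lower bound with exponent $1/(2r+1)$. We close this gap with a deterministic $r$-round protocol of ratio $4m^{1/(2r+1)}$. The same exponent follows for subadditive bidders. We also show that, for fixed $\epsilon>0$, XOS bidders can reach a $1-1/e-\epsilon$ fraction of the optimal welfare in $O(\log m/\log\log m)$ rounds. By known lower bounds, neither the constant $1-1/e$ nor the order of the number of rounds can be improved. Both protocols build on the local subproblems of the CoCoA$^+$ framework for distributed optimization, in which every machine magnifies the effect of its own update so that all updates can be added. We let the magnification depend on the bidder and the item, and learn it from round to round.
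\end{abstract}

\section{Motivation}
\label{sec:motivation}

In a combinatorial auction, a planner divides $m$ items among $n$ bidders so as to maximize the sum of their values. A valuation assigns a number to each of the $2^m$ bundles, so bidders cannot report it in full. They send short messages, see what the others have sent, and respond. Dobzinski, Nisan and Oren \cite{DNO} asked how the attainable welfare depends on the number of such rounds. Their protocols and the lower bound of Assadi \cite{Assadi} show that the best ratio in $r$ rounds is $m^{\Theta(1/r)}$ for fixed $r$. To our knowledge, the exponent has remained undetermined for every $r\ge2$, and so has the number of rounds needed for a constant ratio.

The difficulty is that bidders speak at the same time. If they took turns, each could choose a bundle in light of the earlier choices. When they all respond to the same public state, they may all ask for the same items.

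Distributed optimization faces the same conflict. The CoCoA$^+$ framework of Ma et al.\ \cite{Ma} resolves it by changing the problem that each of $K$ machines solves. A machine multiplies the curvature of the shared objective by $\sigma'=K$, as though all $K$ machines were about to make its move. The local objectives then sum to a lower bound on the global one, so the updates can be added, however much local work went into them. This suits auctions, where local computation is free and rounds are the cost.

The uniform choice $\sigma'=n$ is too cautious for an auction, since an item should in the end belong to one bidder. We read $1/\sigma'$ as a bidder's \emph{share} of an item, and move the shares towards the bidders who use them. The number of rounds is then governed by how fast the share of the optimal owner grows.

\subsection{Contributions}

\paragraph*{\it The Optimal Exponent.}
For XOS bidders and every $r\ge1$, we give a deterministic $r$-round protocol with ratio at most $\min\{4m^{1/(2r+1)},\,3n^{1/(2r)}\}$. The exponent of $m$ matches the lower bound of \cite{Assadi}. With two rounds, for example, the ratio improves from $\tilde O(m^{1/3})$ to $4m^{1/5}$.

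\paragraph*{\it The Optimal Constant in the Optimal Number of Rounds.}
For XOS bidders and fixed $\epsilon>0$, we obtain a $1-1/e-\epsilon$ fraction of the optimum in $O(\log m/\log\log m)$ rounds. The number of rounds necessary for any constant ratio therefore suffices, up to a constant factor, to approach the best ratio possible with polynomial communication.

\paragraph*{\it Subadditive Bidders.}
Both results extend to subadditive valuations with a loss of $O(\log m)$ in the ratio. This determines the exponent for that class as well.

\subsection{Outline}
Section~\ref{sec:problem} recalls the known bounds and writes welfare maximization as a coverage problem. Section~\ref{sec:framework} describes the protocol, and Section~\ref{sec:results} states its guarantees. Section~\ref{sec:related} discusses earlier work. All proofs are in Appendix~\ref{sec:proofs}.

\section{Background and Problem Formulation}
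\label{sec:problem}

We use the model of \cite{DNO,Assadi}. Bidder $i\in[n]$ privately holds a monotone valuation $v_i:2^{[m]}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. An allocation is a tuple of disjoint bundles $(S_1,\dots,S_n)$. Its welfare is $\sum_iv_i(S_i)$, and $\OPT$ denotes the largest welfare. In each round all bidders simultaneously broadcast a message, which may depend on their own valuation and on all earlier rounds. Computation is unrestricted, and bidders follow the protocol.

After the last round, the planner outputs an allocation and a number $W$ that is at most its welfare. The protocol has \emph{ratio} $\rho$ if always $W\ge\OPT/\rho$. Such a protocol both finds a good allocation and estimates $\OPT$, so lower bounds for either task apply to it.

A valuation is \emph{subadditive} if $v(S\cup S')\le v(S)+v(S')$. It is \emph{XOS} if $v(S)=\max_{a\in\mathcal A}\sum_{j\in S}a_j$ for a finite set $\mathcal A$ of nonnegative vectors, called clauses. There may be exponentially many clauses. Monotone submodular valuations are XOS, and XOS valuations are subadditive.

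We quote the following lower bounds. They are used only to show that our results are optimal.

\begin{theorem}[Known lower bounds]
\label{thm:lower}
Consider protocols for XOS bidders with polynomial communication.
\begin{enumerate}
\item[(a)] \cite{Assadi} For fixed $r\ge1$ and $\epsilon>0$, no $r$-round protocol has ratio $O(m^{(1-\epsilon)/(2r+1)})$. A constant ratio requires $\Omega(\log m/\log\log m)$ rounds. Both statements also hold for randomized protocols.
\item[(b)] \cite{DNS} For fixed $\epsilon>0$, no protocol has ratio $e/(e-1)-\epsilon$, whatever the number of rounds.
\end{enumerate}
\end{theorem}

Table~\ref{tab:bounds} compares the upper bounds.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Rounds & Ratio in \cite{DNO} & Ratio here & Ruled out by Theorem~\ref{thm:lower}\\
\midrule
$1$ & $\tilde O(m^{1/3})$ & $4m^{1/3}$ & $m^{1/3-\epsilon}$\\
$2$ & $\tilde O(m^{1/3})$ & $4m^{1/5}$ & $m^{1/5-\epsilon}$\\
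fixed $r$ & $\tilde O(m^{1/(r+1)})$ & $4m^{1/(2r+1)}$ & $m^{1/(2r+1)-\epsilon}$\\
$O(\log m/\log\log m)$ & $\mathrm{polylog}(m)$ & $e/(e-1)+\epsilon$ & $e/(e-1)-\epsilon$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios for XOS bidders, for fixed $\epsilon>0$.}
\label{tab:bounds}
\end{table}

\subsection{Technical Assumptions}
Unless stated otherwise, each $v_i$ is XOS with clause set $\mathcal A_i\subseteq\{0,1,\dots,U\}^m$, where $U\ge2$ is public. Polynomial message length means polynomial in $m$, $n$ and $\log U$. The case $\OPT=0$ is trivial, so we assume $\OPT\ge1$. Logarithms are natural.

\subsection{Problem Formulation}
We split every item into levels of value. Fix $\delta\in(0,1]$ and put $L=1+\lfloor\log_{1+\delta}U\rfloor$. Let $w_0=0$ and $w_l=(1+\delta)^{l-1}$ for $l\in[L]$. Define
\[
\Omega=[m]\times[L],\qquad \mu(j,l)=w_l-w_{l-1},\qquad N=|\Omega|=O(m\delta^{-1}\log U).
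\]
A clause $a$ covers the set $C(a)=\{(j,l):w_l\le a_j\}$. The options of bidder $i$, and their convex hull, are
\[
\cF_i=\{A\subseteq\Omega: A\subseteq C(a)\text{ for some }a\in\mathcal A_i\},\qquad
P_i=\mathrm{conv}\{\one_A:A\in\cF_i\}.
\]
The family $\cF_i$ is closed under taking subsets. Hence $P_i$ is down-closed: if $u\in P_i$ and $0\le u'\le u$, then $u'\in P_i$.

\paragraph*{\it Notation.}
Vectors in $\mathbb R^\Omega$ are treated as functions, and all operations and inequalities on them are pointwise. We write $\int f=\sum_{\omega\in\Omega}\mu(\omega)f(\omega)$ and $f^+=\max\{f,0\}$.

\begin{lemma}[Coverage form]
\label{lem:coverage}
\leavevmode
\begin{enumerate}
\item[(a)] For every allocation $(S_i)$ there are disjoint sets $O_i\in\cF_i$ with $\mu(O_i)\ge v_i(S_i)/(1+\delta)$.
\item[(b)] Suppose each $u_i\in P_i$ is given as an explicit convex combination of indicators of sets in $\cF_i$. Then the planner can output an allocation and a lower bound on its welfare that is at least
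\[
F(u):=\int\Bigl(1-e^{-\sum_iu_i}\Bigr).
\]
\end{enumerate}
\end{lemma}

The function $F$ couples the bidders only through the sum of their vectors, like the dual objective in \cite{Ma}. It has a quadratic lower bound that loses nothing on disjoint sets. Put
\[
\gamma=2-\frac4e\approx0.528,\qquad c=\frac{2e-3}{2e-4}\approx1.696,\qquad
D(x):=\int\Bigl(cy-\frac{y^2}2\Bigr)\quad\text{with }y=\sum_ix_i .
\]

\begin{lemma}[Quadratic objective]
\label{lem:quadratic}
For all nonnegative $x_1,\dots,x_n$ we have $F(x)\ge\gamma D(x)$. Moreover, $\gamma(c-\frac12)=1-1/e$.
\end{lemma}

\section{The Framework}
\label{sec:framework}

Algorithm~\ref{alg:main} keeps two vectors for each bidder: a fractional holding $x_i\in P_i$ and a positive weight $\zeta_i$. Together they determine the bidder's share $z_i$ of each point of $\Omega$. In every round each bidder proposes a change to its holding, and the weights move towards the bidders who asked for more.

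\begin{algorithm}[h]
\caption{Local subproblems with adaptive shares}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} number of rounds $T$, and parameters $\phi,\nu,\kappa,k$ from Table~\ref{tab:modes}
\State $x_i^1:=0$ and $\zeta_i^1:=1/k$ for all $i$
\For{$t=1,\dots,T$}
\State $y^t:=\sum_ix_i^t$ and $z_i^t:=(\zeta_i^t+x_i^t)/(1+y^t)$
\For{each bidder $i$, simultaneously}
\State find an approximate solution $h_i^t$ of \eqref{eq:local}
\State broadcast $u_i^t:=x_i^t+h_i^t$ as an explicit convex combination
\EndFor
\State $H^t:=\sum_i(h_i^t)^+$
\State $\zeta_i^{t+1}:=\bigl(\zeta_i^t+\kappa\,(h_i^t)^+\bigr)/(1+\kappa H^t)$ and $x_i^{t+1}:=x_i^t+\nu h_i^t$
\EndFor
\State \textbf{Output:} the result of Lemma~\ref{lem:coverage}(b) for the $u^t$ with the largest $F(u^t)$
\end{algorithmic}
\end{algorithm}

\subsection{The Local Subproblems}
Let $\phi$ be a concave function with $\phi(0)=0$, which may depend on the round and on the point of $\Omega$. In round $t$, bidder $i$ is given the problem
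\begin{equation}
\label{eq:local}\tag{LO}
\max_{h\,:\;x_i^t+h\in P_i}\ \cG_i^t(h):=\int z_i^t\,\phi\bigl(h/z_i^t\bigr).
\end{equation}
The bidder evaluates its move as if $1/z_i^t$ bidders were making it, and takes credit for its share of the result. We use the two modes in Table~\ref{tab:modes}.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
Mode & $\phi(s)$ & $\nu$ & $\kappa$ & $k$\\
\midrule
Restarting & $\log(1+s)$ & $0$ & $1/H^t$, and $0$ where $H^t=0$ & any real $k\ge1$\\
Adding & $(c-y^t)s-s^2/2$ & $1$ & $T^{1/6}$ & $n$\\
\bottomrule
\end{tabular}
\caption{The two modes of Algorithm~\ref{alg:main}.}
\label{tab:modes}
\end{table}

In restarting mode the holdings stay at zero. Thus $z_i^t=\zeta_i^t$ and $u_i^t=h_i^t\ge0$, and only the shares carry information between rounds. In adding mode $x_i^{t+1}=u_i^t$, and
\[
\cG_i^t(h)=\int(c-y^t)h-\frac12\int\frac{h^2}{z_i^t}.
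\]
Up to a constant, this is the CoCoA$^+$ subproblem for $D$, with the scalar $\sigma'$ replaced by the vector $1/z_i^t$.

\subsection{Communication}
Only line~7 requires communication. Every other quantity can be computed from the broadcasts. The subproblem of bidder $i$ depends on the other bidders only through the sums $y^t$ and $H^1,\dots,H^{t-1}$. Although $\cF_i$ may be exponentially large, a point of $P_i$ is a combination of at most $N+1$ indicators. Lemma~\ref{lem:bits} accounts for the precision of the coefficients.

\subsection{Compatibility of the Subproblems}
The following inequality allows the proposals to be combined.

\begin{lemma}[Separable lower bound]
\label{lem:separable}
Let $\chi$ be concave on an interval containing $0$, with $\chi(0)=0$. For $i\in I$, let $z_i>0$ and $h_i$ be numbers such that $h_i/z_i$ lies in that interval and $\sum_{i\in I}z_i\le1$. Then
\[
\sum_{i\in I}z_i\,\chi(h_i/z_i)\le\chi\Bigl(\sum_{i\in I}h_i\Bigr).
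\]
\end{lemma}

For quadratic $\chi$ and $z_i=1/K$, this is the inequality behind the safe choice $\sigma'=K$ in \cite[Section~3.3]{Ma}. Our updates preserve its hypothesis.

\begin{lemma}[Safe shares]
\label{lem:shares}
In both modes, for every set $I$ of at most $k$ bidders and every $t$, we have $\sum_{i\in I}\zeta_i^t\le1$ and $\sum_{i\in I}z_i^t\le1$.
\end{lemma}

In restarting mode we need the lemma only for the bidders who receive large bundles in an optimal allocation. The protocol does not have to know who they are. This allows a choice of $k$ that is independent of $n$.

\section{Main Results}
\label{sec:results}

\subsection{Quality of Local Solutions}
Write $s_i^t=h_i^t/z_i^t$ for a bidder's request relative to its share. The gradient of $\cG_i^t$ at $h_i^t$, with respect to the inner product $\int fg$, is $\phi'(s_i^t)$. Bidders may use any local solver that meets the following condition.

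\begin{assumption}[Local accuracy $\eta\in(0,1{]}$]
\label{ass:local}
In every round, each bidder returns $u_i^t\in P_i$ such that $\phi'(s_i^t)\ge0$ pointwise and
\begin{equation}
\label{eq:foc}
\int\phi'(s_i^t)\,(u-u_i^t)\le\eta\qquad\text{for all }u\in P_i .
\end{equation}
\end{assumption}

The assumption places no restriction on the valuations.

\begin{lemma}[Short messages]
\label{lem:bits}
In both modes, Assumption~\ref{ass:local} can be met deterministically with messages of
$O\bigl(N^2+NT\log(3T)+N\log(NUk/\eta)\bigr)$
bits. In adding mode, the assumption implies $0\le y^t\le c$ for all $t$.
\end{lemma}

\subsection{Complexity Bounds}
The first theorem uses restarting mode, and the second uses adding mode.

\begin{theorem}[Any number of rounds]
\label{thm:few}
For every $r\ge1$ there is a deterministic $r$-round protocol for XOS bidders with ratio at most
\[
\min\bigl\{\,4\,m^{1/(2r+1)},\ 3\,n^{1/(2r)}\bigr\}.
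\]
Its messages have length polynomial in $m$, $r$, $\log n$ and $\log U$.
\end{theorem}

\begin{theorem}[Near-optimal welfare]
\label{thm:many}
Let $\epsilon\in(0,\frac12)$ and $\ell=\log(16+\min\{m,n\})$. There is a deterministic protocol for XOS bidders that uses
\[
O\Bigl(\frac{\ell}{\epsilon\log\ell}+\frac1{\epsilon^3}\Bigr)
\]
rounds and outputs $W\ge(1-1/e-\epsilon)\OPT$. Its messages have length polynomial in $m$, $1/\epsilon$ and $\log U$.
\end{theorem}

\subsection{Discussion and Interpretation of the Results}

Every subadditive valuation is within a logarithmic factor of an XOS valuation, which gives the following.

\begin{corollary}[Subadditive bidders]
\label{cor:subadditive}
Suppose the valuations are subadditive with values in $\{0,\dots,U\}$, and $m\ge2$. There are deterministic protocols with polynomial message length that have ratio $O(m^{1/(2r+1)}\log m)$ in $r$ rounds, and ratio $O(\log m)$ in $O(\ell/\log\ell)$ rounds.
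\end{corollary}

Combining the upper bounds with Theorem~\ref{thm:lower} answers both questions from Section~\ref{sec:motivation}.

\begin{corollary}[Round complexity]
For every fixed $r$, the best ratio of an $r$-round protocol with polynomial communication has exponent exactly $1/(2r+1)$ in $m$, for XOS and for subadditive bidders. For XOS bidders and every constant $\rho>e/(e-1)$, the number of rounds needed for ratio $\rho$ is $\Theta(\log m/\log\log m)$.
\end{corollary}

We describe informally where the bounds come from. Suppose that restarting mode has found only a $1/\rho$ fraction of the optimum. At a typical point of an optimal bundle, the optimal owner then requests about $\rho$ times its share, since otherwise it could improve its local objective. The total request at that point is only about $1/\rho$, since otherwise rounding would give more welfare. Dividing the first quantity by the second multiplies the owner's share by about $\rho^2$. Shares start at $1/k$ and never exceed $1$, so $\rho^{2r}\lesssim k$. Bundles of at most $\rho$ items are handled by a matching, which leaves at most $k=m/\rho$ winners. This gives $\rho^{2r+1}\lesssim m$.

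In adding mode, large total movement raises $D$ and so cannot happen often. In rounds with little movement the normalization in line~10 costs little, and the weight of a bidder held back by its share grows by a factor of order $\kappa$. With $\kappa$ a power of $T$, a weight climbs from $1/n$ to $1$ in about $\log n/\log T$ such rounds.

The adaptation of the shares is essential. If $z_i$ were fixed at $1/n$, a holding would grow by at most $c/n$ per round. Even bidders who want disjoint items would then need $\Omega(n)$ rounds to make $F$ a constant fraction of $\OPT$.

\section{Discussion and Related Work}
\label{sec:related}

\paragraph*{\it Interaction in Auctions.}
The model and the previous upper bounds are due to Dobzinski, Nisan and Oren \cite{DNO}. In their multi-round protocol, bidders report disjoint bundles, and the set of items available to an unsatisfied bidder shrinks by roughly the approximation ratio in each round. Our shares grow by its square. Alon et al.\ \cite{ANRW} developed a round-elimination argument for unit-demand bidders with short messages, and Assadi \cite{Assadi} built on it to prove Theorem~\ref{thm:lower}(a). We prove no new lower bound.

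\paragraph*{\it Two Bidders.}
Braverman, Mao and Weinberg \cite{BMW} summarize an XOS valuation by a few clauses that maximize a concave quadratic function of their coverage. With this they obtain strong one-round and two-round protocols for two bidders. Their summary is the closest precedent for \eqref{eq:local} in auction theory. They also show that finding an allocation and estimating its value can differ in difficulty when rounds are limited, which is why we require both.

\paragraph*{\it Unlimited Interaction.}
The fraction $1-1/e$ for XOS bidders was obtained by Dobzinski and Schapira \cite{DS} and by Feige \cite{Feige}, who solve and round the configuration linear program. Lemma~\ref{lem:coverage} is a form of the standard rounding by sampled clauses. Treating small bundles by a matching goes back to \cite{DNS}.

\paragraph*{\it Distributed Optimization.}
From Ma et al.\ \cite{Ma} we take the separable lower bound, the magnified local subproblem, and the addition of updates from arbitrary local solvers. They need only a constant relative accuracy in the local objective. We use the first-order condition \eqref{eq:foc}, because points where a share is still tiny contribute little to the local objective but drive our analysis. Decoupling by Jensen's inequality with weights that depend on the iterate was used by De Pierro \cite{DePierro} in tomography. In restarting mode, our weight update resembles a damped proportional response rule \cite{WZ}.

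\paragraph*{\it Local Graph Algorithms.}
Bar-Yehuda, Censor-Hillel and Schwartzman \cite{BCS} approximate vertex cover in $O(\log\Delta/\log\log\Delta)$ rounds on graphs of maximum degree $\Delta$. They show that each round makes either multiplicative or additive progress. Our choice of $\kappa$ follows the same balance, and the telescoping of $\log\zeta_i^t$ is the usual multiplicative-weights argument.

\section{Conclusion}
Local subproblems with adaptive shares attain the optimal exponent $1/(2r+1)$ for XOS and subadditive auctions with $r$ rounds. For XOS bidders they also approach the fraction $1-1/e$ in an asymptotically optimal number of rounds. Our results concern communication only: the protocols are not claimed to be truthful, and the local problems may be computationally hard. We leave open how many rounds subadditive bidders need for a constant ratio.

\appendix
\section{Proofs}
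\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:coverage}}
(a) Let $a\in\mathcal A_i$ attain $v_i(S_i)$, and put $O_i=C(a)\cap(S_i\times[L])$. These sets are disjoint because the bundles are. An item $j\in S_i$ with $a_j\ge1$ contributes to $\mu(O_i)$ the largest $w_l$ not exceeding $a_j$, which is at least $a_j/(1+\delta)$.

(b) Draw $A_i\in\cF_i$ independently from the given combinations. A point $\omega$ is covered with probability
\[
1-\prod_i(1-u_i(\omega))\ge1-e^{-\sum_iu_i(\omega)}.
\]
So some outcome has $\mu(\bigcup_iA_i)\ge F(u)$, and the planner selects one. For each item $j$ with a covered level, let $l_j$ be its highest covered level, and give $j$ to a bidder $i$ with $(j,l_j)\in A_i$. Call the resulting bundles $S_i$. If $A_i\subseteq C(a)$ with $a\in\mathcal A_i$, then $a_j\ge w_{l_j}$ for all $j\in S_i$, and hence $v_i(S_i)\ge\sum_{j\in S_i}w_{l_j}$. The welfare is therefore at least $\sum_jw_{l_j}\ge\mu(\bigcup_iA_i)$, and the planner knows this number. \qed

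\subsection{Proof of Lemma~\ref{lem:quadratic}}
Let $f(y)=1-e^{-y}$ and
\[
q(y)=\gamma\bigl(cy-y^2/2\bigr)=(2-3/e)\,y-(1-2/e)\,y^2 .
\]
Then $q(0)=f(0)=0$, $q(1)=f(1)=1-1/e$ and $q'(1)=f'(1)=1/e$. By the remainder formula for Hermite interpolation, for each $y\ge0$ there is a $\xi$ with
\[
f(y)-q(y)=\tfrac16f'''(\xi)\,y(y-1)^2 .
\]
This is nonnegative because $f'''(\xi)=e^{-\xi}$. Integrating gives $F\ge\gamma D$, and the value of $q(1)$ gives the second claim. \qed

\subsection{Proofs of Lemmas~\ref{lem:separable} and~\ref{lem:shares}}
Lemma~\ref{lem:separable} is Jensen's inequality with weight $z_i$ at $h_i/z_i$ and the remaining weight $1-\sum_{i\in I}z_i$ at $0$.

For Lemma~\ref{lem:shares}, initially $\sum_{i\in I}\zeta_i^1=|I|/k\le1$. If $\sum_{i\in I}\zeta_i^t\le1$, then
\[
\sum_{i\in I}\bigl(\zeta_i^t+\kappa(h_i^t)^+\bigr)\le1+\kappa H^t
\qquad\text{and}\qquad
\sum_{i\in I}(\zeta_i^t+x_i^t)\le1+y^t .
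\]
Dividing by the right-hand sides gives the bounds for $\zeta^{t+1}$ and $z^t$. \qed

\subsection{Proof of Lemma~\ref{lem:bits}}
\emph{Bounds on the state.}
Consider adding mode, where $y^1=0$. Suppose that $y^t\le c$ and that Assumption~\ref{ass:local} holds in round $t$. Then $s_i^t\le c-y^t$. Since $\sum_iz_i^t\le1$, we get $H^t\le c-y^t$, and so $y^{t+1}\le y^t+H^t\le c$. This proves the second claim.

In both modes it follows that $1+y^t\le3$ and $1+\kappa H^t\le3T$. Hence, if the assumption held before round $t$, then
\[
z_i^t\ge z_{\min}:=\frac{(3T)^{-T}}{3k}
\qquad\text{and}\qquad x_i^t/z_i^t\le3 .
\]

\emph{An exact solution.}
Let $u^\star$ maximize $\cG_i^t(u-x_i^t)$ over $P_i$, and put $g^\star=\phi'((u^\star-x_i^t)/z_i^t)$. First-order optimality gives $\int g^\star(u-u^\star)\le0$ for all $u\in P_i$. Where $u^\star>0$, down-closedness of $P_i$ forces $g^\star\ge0$. Where $u^\star=0$, concavity gives $g^\star\ge\phi'(0)\ge0$. Also $g^\star\le1$ in restarting mode, and $g^\star\le c+3\le5$ in adding mode.

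\emph{Rounding.}
By Carath\'eodory's theorem, $u^\star$ is a convex combination of at most $N+1$ indicators. Round each coefficient down to a multiple of $2^{-b}$, and put the remaining mass on the empty set. The result $u_i^t\in P_i$ satisfies $0\le u^\star-u_i^t\le\xi:=(N+1)2^{-b}$. Let $g=\phi'(s_i^t)$. Since $-1\le\phi''\le0$ on the relevant range, $0\le g-g^\star\le\xi/z_{\min}$. In particular $g\ge0$. For every $u\in P_i$,
\begin{align*}
\int g\,(u-u_i^t)
&=\int g^\star(u-u^\star)+\int g^\star(u^\star-u_i^t)+\int(g-g^\star)(u-u_i^t)\\
&\le\mu(\Omega)\,\xi\,(5+1/z_{\min}).
\end{align*}
As $\mu(\Omega)\le mU\le NU$, this is at most $\eta$ for some $b=O(T\log(3T)+\log(NUk/\eta))$. The message lists at most $N+1$ subsets of $\Omega$ with their coefficients, which takes $O(N(N+b))$ bits. \qed

\subsection{Proof of Theorem~\ref{thm:few}}
We first bound the value that any $k$ bidders can obtain.

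\begin{lemma}
\label{lem:growth}
Run restarting mode for $r$ rounds under Assumption~\ref{ass:local}, and let $W$ be the output value. Let $I$ be a set of at most $k$ bidders, and let $O_i\in\cF_i$, $i\in I$, be disjoint. Then
\[
M:=\sum_{i\in I}\mu(O_i)\le\sqrt2\,k^{1/(2r)}\,(2W+k\eta).
\]
\end{lemma}

\begin{proof}
Assume $M>0$. Draw a pair $(i,\omega)$, with $i\in I$ and $\omega\in O_i$, with probability $\mu(\omega)/M$. Let $\chi(s)=s/(1+s)$, which is concave and increasing on $[0,\infty)$. Fix a round $t$ and define the random variables
\[
\alpha=\frac1{1+s_i^t(\omega)},\qquad\beta=\chi\bigl(H^t(\omega)\bigr),\qquad\tau=\alpha+\beta .
\]

\emph{Step 1: the mean of $\tau$.}
Here $H^t=\sum_iu_i^t$, and $\chi(s)\le1-e^{-s}$ because $e^s\ge1+s$. Since the $O_i$ are disjoint,
\[
M\,\Exp[\beta]\le\int\chi(H^t)\le F(u^t)\le W .
\]
Next apply \eqref{eq:foc} with $u=\one_{O_i}$, and then Lemmas~\ref{lem:separable} and~\ref{lem:shares}:
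\begin{align*}
M\,\Exp[\alpha]=\sum_{i\in I}\int\frac{\one_{O_i}}{1+s_i^t}
&\le\sum_{i\in I}\int\frac{h_i^t}{1+s_i^t}+k\eta
=\int\sum_{i\in I}z_i^t\,\chi(s_i^t)+k\eta\\
&\le\int\chi\Bigl(\sum_{i\in I}h_i^t\Bigr)+k\eta
\le\int\chi(H^t)+k\eta\le W+k\eta .
\end{align*}
Therefore
\begin{equation}
\label{eq:tau}
\Exp[\tau]\le(2W+k\eta)/M .
\end{equation}

\emph{Step 2: the growth of a share.}
We claim that
\begin{equation}
\label{eq:growth}
\frac{\zeta_i^{t+1}(\omega)}{\zeta_i^t(\omega)}\ge\frac1{2\tau^2}.
\end{equation}
The left side is always at least $\frac12$, which settles the case $\tau\ge1$. If $\tau<1$, then $s_i^t(\omega)>0$ and hence $H^t(\omega)>0$. We have $s_i^t(\omega)=(1-\alpha)/\alpha$ and $1/H^t(\omega)=(1-\beta)/\beta$. Using $z_i^t=\zeta_i^t$ and $4\alpha\beta\le\tau^2$,
\[
\frac{\zeta_i^{t+1}(\omega)}{\zeta_i^t(\omega)}
=\frac12\Bigl(1+\frac{s_i^t(\omega)}{H^t(\omega)}\Bigr)
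=1+\frac{1-\tau}{2\alpha\beta}
\ge1+\frac{2(1-\tau)}{\tau^2}
=\frac{1+(1-\tau)^2}{\tau^2}.
\]
This proves \eqref{eq:growth}.

\emph{Step 3: summing over rounds.}
By \eqref{eq:growth}, Jensen's inequality and \eqref{eq:tau},
\[
\Exp\Bigl[\log\frac{\zeta_i^{t+1}(\omega)}{\zeta_i^t(\omega)}\Bigr]
\ge-\log2-2\log\Exp[\tau]\ge\log\frac{M^2}{2(2W+k\eta)^2}.
\]
The law of $(i,\omega)$ does not depend on $t$, so the left sides telescope. Their sum over $t=1,\dots,r$ is at most $\log k$, since $\zeta_i^1=1/k$ and $\zeta_i^{r+1}\le1$. Thus $M^2\le2k^{1/r}(2W+k\eta)^2$.
\end{proof}

To prove the theorem, take $\delta=0.01$ and $\eta=1/(200k^2)$, and let $(S_i)$ be an optimal allocation. Lemmas~\ref{lem:coverage}(a) and~\ref{lem:growth}, together with $\OPT\ge1$, show that every set $I$ of at most $k$ bidders satisfies
\begin{equation}
\label{eq:large}
\sum_{i\in I}v_i(S_i)\le1.01\sqrt2\,k^{1/(2r)}(2W+k\eta)\le2.86\,k^{1/(2r)}W+0.01\,\OPT .
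\end{equation}
The choice $k=n$ and $I=[n]$ gives $\OPT\le3n^{1/(2r)}W$.

For the other bound, let $\theta=m^{1/(2r+1)}$ and $k=m/\theta=\theta^{2r}$. In the first round each bidder also broadcasts its $m$ singleton values. The planner computes a maximum-weight matching between bidders and items, of weight $W_0$, and outputs it if $W_0>W$.

Let $I=\{i:|S_i|>\theta\}$, so that $|I|\le k$. By subadditivity, every nonempty bundle $S_i$ with $i\notin I$ contains an item $j$ with $v_i(\{j\})\ge v_i(S_i)/\theta$. These items are distinct, so $\sum_{i\notin I}v_i(S_i)\le\theta W_0$. Adding \eqref{eq:large} yields
\[
0.99\,\OPT\le3.86\,\theta\max\{W,W_0\},
\]
and the ratio is at most $4\theta$. The protocol uses whichever choice of $k$ has the better guarantee. Lemma~\ref{lem:bits} bounds the message length. \qed

\subsection{Proof of Theorem~\ref{thm:many}}
We first prove a convergence rate, and then reduce the number of bidders.

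\begin{lemma}
\label{lem:rate}
Run adding mode for $T\ge2$ rounds under Assumption~\ref{ass:local} with $\eta=1/(8nT)$. Let $O_i\in\cF_i$, $i\in[n]$, be disjoint, with $M=\sum_i\mu(O_i)\ge\frac12$. Then
\[
W\ge\Bigl(1-\frac1e-\frac{18\log n}{T\log T}-\frac{12}{T^{1/3}}\Bigr)M .
\]
\end{lemma}

\begin{proof}
Let $x_i^\star=\one_{O_i}$ and $\bar D=\max_{1\le t\le T}D(x^{t+1})$. Then $D(x^\star)=(c-\frac12)M\le1.2M$. By Lemma~\ref{lem:quadratic},
\begin{equation}
\label{eq:WD}
W\ge\gamma\bar D\qquad\text{and}\qquad\gamma D(x^\star)=(1-1/e)M .
\end{equation}
We may thus assume $\bar D\le D(x^\star)$. Note that $Tn\eta\le M/4$. By Lemma~\ref{lem:bits} we have $0\le y^t\le c$, and therefore
\begin{equation}
\label{eq:basic}
z_i^t\ge\frac{\zeta_i^t+x_i^t}{3},\qquad s_i^t\le c,\qquad\int y^t\le\frac2cD(x^t)\le\frac32M .
\end{equation}
Define $Q_t=\sum_i\int z_i^t(s_i^t)^2$.

\emph{Step 1: the total movement.}
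Since $\phi'(s)=c-y^t-s$,
\begin{equation}
\label{eq:G}
\cG_i^t(h_i^t)=\int\phi'(s_i^t)h_i^t+\frac12\int z_i^t(s_i^t)^2 .
\end{equation}
The first integral is at least $-\eta$, by \eqref{eq:foc} with $u=x_i^t$. Expanding $D$ and applying Lemmas~\ref{lem:separable} and~\ref{lem:shares} gives
\begin{equation}
\label{eq:ascent}
D(x^{t+1})-D(x^t)=\int\phi\Bigl(\sum_ih_i^t\Bigr)\ge\sum_i\cG_i^t(h_i^t)\ge\frac12Q_t-n\eta .
\end{equation}
As $D(x^1)=0$, summing gives $\sum_tQ_t\le2\bar D+2Tn\eta\le3M$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:movement}
\sum_{t=1}^T\sqrt{Q_t}\le\sqrt{3MT}.
\end{equation}

\emph{Step 2: the gap after one round.}
By concavity of $D$ and the identity $c-y^t=\phi'(s_i^t)+s_i^t$,
\[
D(x^\star)-D(x^t)\le\sum_i\int\bigl(\phi'(s_i^t)+s_i^t\bigr)(\one_{O_i}-x_i^t).
\]
Inequality \eqref{eq:foc} with $u=\one_{O_i}$, followed by \eqref{eq:G}, gives
\[
\int\phi'(s_i^t)(\one_{O_i}-x_i^t)\le\eta+\int\phi'(s_i^t)h_i^t\le\eta+\cG_i^t(h_i^t).
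\]
Combining these bounds with the first inequality in \eqref{eq:ascent}, we obtain
\begin{equation}
\label{eq:gap}
D(x^\star)-D(x^{t+1})\le
\underbrace{\sum_i\int\one_{O_i}(s_i^t)^+}_{A_t}
+\underbrace{\sum_i\int|s_i^t|\,x_i^t}_{B_t}+\,n\eta .
\end{equation}

\emph{Step 3: the terms $B_t$.}
By \eqref{eq:basic}, $\sum_i\int(x_i^t)^2/z_i^t\le3\int y^t\le\frac92M$. Cauchy--Schwarz gives $B_t\le(\frac92MQ_t)^{1/2}$. With \eqref{eq:movement},
\begin{equation}
\label{eq:B}
\sum_{t=1}^TB_t\le3.7\,M\sqrt T .
\end{equation}

\emph{Step 4: the terms $A_t$.}
By \eqref{eq:basic}, $(h_i^t)^+\ge\zeta_i^t(s_i^t)^+/3$ and $(s_i^t)^+/3\in[0,1]$. Concavity of the logarithm gives $\log(1+\kappa p)\ge p\log(1+\kappa)$ for $p\in[0,1]$. Hence, pointwise,
\[
\log\frac{\zeta_i^{t+1}}{\zeta_i^t}
\ge\log\Bigl(1+\frac{\kappa(s_i^t)^+}3\Bigr)-\log(1+\kappa H^t)
\ge\frac{(s_i^t)^+}3\log(1+\kappa)-\kappa H^t .
\]
The left sides sum over $t$ to at most $\log n$, so
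\[
\sum_{t=1}^T(s_i^t)^+\le\frac3{\log(1+\kappa)}\Bigl(\log n+\kappa\sum_{t=1}^TH^t\Bigr).
\]
We integrate this over $O_i$ and sum over $i$. Since $\sum_iz_i^t\le1$, we have $(H^t)^2\le\sum_iz_i^t(s_i^t)^2$. The sets $O_i$ are disjoint, so Cauchy--Schwarz gives $\sum_i\int\one_{O_i}H^t\le\sqrt{MQ_t}$. With \eqref{eq:movement},
\begin{equation}
\label{eq:A}
\sum_{t=1}^TA_t\le\frac{3M}{\log(1+\kappa)}\bigl(\log n+\kappa\sqrt{3T}\bigr).
\end{equation}

\emph{Step 5: conclusion.}
For $\kappa=T^{1/6}$ we have $\log(1+\kappa)\ge\max\{\frac16\log T,\log2\}$. Average \eqref{eq:gap} over $t$ and insert \eqref{eq:B} and \eqref{eq:A}:
\[
\frac{D(x^\star)-\bar D}{M}
\le\frac{18\log n}{T\log T}+\frac{7.5}{T^{1/3}}+\frac{3.7}{\sqrt T}+\frac1{4T}
\le\frac{18\log n}{T\log T}+\frac{12}{T^{1/3}} .
\]
The lemma follows from \eqref{eq:WD} and $\gamma\le1$.
\end{proof}

\begin{lemma}
\label{lem:reduce}
After one round, all but at most $m^2$ bidders can be discarded without changing $\OPT$.
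\end{lemma}

\begin{proof}
Assume $n>m^2$. All bidders broadcast their singleton values. For each item $j$, let $R_j$ consist of $m$ bidders with the largest values $v_i(\{j\})$, with ties broken by index. We keep the bidders in $\bigcup_jR_j$.

Among the optimal allocations, choose one with the fewest items $j$ assigned to a bidder outside $R_j$. Suppose $j\in S_i$ and $i\notin R_j$. At most $m$ bidders have nonempty bundles, and $i$ is one of them, so some $i'\in R_j$ has an empty bundle. Move $j$ to $i'$. By subadditivity, bidder $i$ loses at most $v_i(\{j\})$, while $i'$ gains at least that much. This contradicts the choice of the allocation.
\end{proof}

After the round of Lemma~\ref{lem:reduce}, the number $n'$ of remaining bidders is at most $\min\{n,m^2\}$, so $\log n'\le2\ell$. Run adding mode on these bidders with $\delta=\epsilon/3$ and
\[
T=\Bigl\lceil\max\Bigl\{\frac{216\,\ell}{\epsilon\log\ell},\ \Bigl(\frac{36}{\epsilon}\Bigr)^3\Bigr\}\Bigr\rceil .
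\]
We have $T\ge\ell/\log\ell\ge\sqrt\ell$, and hence $T\log T\ge108\,\ell/\epsilon$. Each of the two error terms in Lemma~\ref{lem:rate} is then at most $\epsilon/3$. Lemma~\ref{lem:coverage}(a) provides disjoint sets with $M\ge\OPT/(1+\delta)\ge\frac12$. Therefore
\[
W\ge\frac{1-1/e-2\epsilon/3}{1+\epsilon/3}\,\OPT\ge(1-1/e-\epsilon)\,\OPT .
\]
The protocol has $T+1$ rounds, and Lemma~\ref{lem:bits} bounds its message length. \qed

\subsection{Proof of Corollary~\ref{cor:subadditive}}
We use the following result of \cite{Dobzinski,BR}. There is an integer $\Lambda=O(\log m)$ such that every monotone subadditive valuation $v$ on $m$ items has an XOS valuation $\tilde v$, with real clauses, satisfying $v/\Lambda\le\tilde v\le v$.

Each bidder multiplies the clauses of $\tilde v_i$ by $2m\Lambda$ and rounds the entries down to integers. The resulting XOS valuation $\hat v_i$ has clause entries at most $2m\Lambda U$. Rounding lowers the value of a bundle by at most $m$, and nonzero values of $v_i$ are at least $1$. Hence
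\[
m\,v_i\le\hat v_i\le2m\Lambda\,v_i .
\]
Run the protocol of Theorem~\ref{thm:few}, or that of Theorem~\ref{thm:many} with $\epsilon=\frac1{10}$, on the valuations $\hat v_i$. Output its allocation, and divide its value $W$ by $2m\Lambda$. The result is a lower bound on the true welfare, and the ratio increases by a factor of at most $2\Lambda$. \qed

\end{document}
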